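\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bs}{\bm{\beta}^{s}}
\newcommand{\bopt}{\bm{\beta}^{s\ast}}
\newcommand{\T}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\I}{\mathbf I}
\newcommand{\A}{\mathbf A}
\newcommand{\V}{\mathbf V}
\newcommand{\bS}{\mathbf S}
\newcommand{\bH}{\mathbf H}
\newcommand{\bP}{\mathbf P}
\newcommand{\g}{\mathbf g}
\newcommand{\s}{\mathbf s}
\newcommand{\br}{\mathbf r}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\e}{\mathbf e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{BEAR Revisited: A Short Convergence Proof for Sketched BFGS}
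\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence theorem for BEAR, a method of Aghazadeh, Gupta, DeWeese, Koyluoglu and Ramchandran that runs limited-memory BFGS on a model stored in a Count Sketch. The original proof combines the matrix Bernstein inequality with the convergence theory of online limited-memory BFGS, which rests on trace and determinant estimates. We give a short, self-contained proof that uses neither. The iterates stay in the row space of the sketch matrix, where the loss is strongly convex for every choice of hash functions. On that space, one classical identity bounds the BFGS matrix from both sides. Almost sure convergence and the $\mathcal{O}(1/t)$ rate then follow from a scalar recursion. The result holds for every sketch size, with no failure probability and no bounded-gradient assumption.
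\end{abstract}

\section{Introduction}

Let $\T_1,\dots,\T_n$ be data points with $p$ features each, and let $f(\bb,\T)$ be the loss of a model $\bb\in\R^p$ on the point $\T$. When $p$ is too large for $\bb$ to be stored, one can train a Count Sketch~\cite{charikar} of the model with $m\ll p$ entries. First-order methods of this kind were introduced in~\cite{mission,tai}. BEAR~\cite{bear} replaces their gradient steps by the steps of online limited-memory BFGS (oLBFGS)~\cite{schraudolph,mokhtari}.

The main theorem on BEAR~\cite[Theorem 2]{bear} concerns smooth, strongly convex losses and a sketch of size $m=\Theta(\varepsilon^{-2}\log 1/\delta)$ with $d=\Theta(\varepsilon^{-1}\log 1/\delta)$ hashes. It states that, with probability $1-\delta$, the sketched iterates converge, and that their expected excess loss is at most $C_0/(T_0+t)$ for suitable step sizes $\eta_0/(t+T_0)$. We reprove this theorem for the iteration and the limit point used in its original proof. Our contributions are the following.

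{\bf Proof.} The argument consists of a restriction to a subspace, one matrix identity and one descent inequality. Beyond calculus and linear algebra, it uses only the fact that a nonnegative supermartingale converges almost surely. No result on sketching or on quasi-Newton methods is assumed.

{\bf Hypotheses.} We remove the conditions on $m$ and $d$, the failure probability, and the assumption of bounded gradients. The last of these contradicts strong convexity~\cite{nguyen}, so it has to be removed or weakened before the theorem applies to any loss.

\section{Review: Count Sketch and the Sketched Problem}

A Count Sketch has $d$ rows of $m/d$ cells. In row $j$, feature $i$ is assigned a cell $h_j(i)$ and a sign $\xi_j(i)$. The sketch matrix $\bS\in\R^{p\times m}$ has one column for each cell. Its $i$-th row holds $\xi_j(i)/\sqrt d$ in column $(j,h_j(i))$ for $j=1,\dots,d$, and zeros elsewhere. Adding a vector to the sketch applies $\bS^T$, and the mean query applies $\bS$. For given $p,m,d$ there are only finitely many such matrices. One of them is drawn before training, independently of the minibatches.

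A minibatch $\bT$ consists of $b$ independent uniform samples from the data, and $f(\bb,\bT)$ is the sum of their losses. For $\w\in\R^m$, the sketched objective and its stochastic gradient are
\begin{equation}\label{eq:problem}
F(\w)=\E_{\bT}\, f(\bS\w,\bT),\qquad \g^s(\w,\bT)=\bS^T\nabla f(\bS\w,\bT).
\end{equation}
As in~\cite[Lemma 3]{bear}, $\bopt$ denotes the minimizer of $F$. If $\bS$ has a kernel, we take the minimizer of least norm.

\section{Challenges in the Existing Analysis}\label{sec:prior}

The proof in~\cite{bear} has three stages. First, it bounds the spectrum of $\bS^T\bS$ by the matrix Bernstein inequality, under the side condition $m=\mathcal O(\sqrt p)$, and passes to the sketched Hessian through pseudoinverses. It then cites Mokhtari and Ribeiro~\cite{mokhtari} for the other two stages. We omit the first stage altogether: only the nonzero eigenvalues of $\bS^T\bS$ affect the iterates, and these range over a finite set.

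Second, the BFGS matrix must be bounded above and below. In~\cite{mokhtari} this is done by inverting the update, estimating a trace and a determinant, and converting these estimates to eigenvalue bounds. The shortest treatment we know is that of Gower, Goldfarb and Richt\'arik~\cite{gower}; see also Zhao, Haskell and Tan~\cite{zhao}. It avoids determinants, but it needs two separate norm recursions, one for the matrix and one for its inverse, linked by the Sherman--Morrison--Woodbury formula. We use instead the fact that a BFGS update does not worsen a two-sided comparison with the Hessian that generated it. This fact is due to Fletcher~\cite{fletcher}. Our identity~\eqref{eq:key} is the computation that Rodomanov and Nesterov~\cite[Lemma 2.1]{rodomanov} make for the dual (DFP) update. They apply the fact to quadratics and near a minimizer, where the Hessian changes little. Our observation is that with limited memory it is enough globally. Each change of Hessian costs one factor of the condition number, and a memory of length $\tau$ allows only $\tau$ changes.

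Third, one needs a stochastic approximation argument. Ours is the standard one~\cite{robbins,sunehag,mokhtari}, written out in full, with the gradient noise measured at the minimizer as in~\cite{nguyen}.

\section{The BEAR Iteration}

For vectors $\s,\br$ with $\br^T\s>0$, the BFGS update of a symmetric matrix $\bH$ is
\begin{equation}\label{eq:bfgs}
\Phi_{\s,\br}(\bH)=\V^T\bH\V+\rho\,\s\s^T,\qquad \rho=\frac{1}{\br^T\s},\quad \V=\I-\rho\,\br\s^T .
\end{equation}
The proof in~\cite{bear} takes the query to be the mean and treats BEAR as oLBFGS applied to~\eqref{eq:problem}. Alg.~\ref{alg:bear} spells out this iteration, including the start and the case of a zero step. In practice $\bH_t$ is applied to a vector by the two-loop recursion~\cite{nocedal} and is never stored.

\begin{algorithm}[ht]
\caption{BEAR in the sketched domain}\label{alg:bear}
\begin{algorithmic}
\STATE {\bf Initialize:} $\bs_0=0$, an empty memory of length $\tau$, a scale $\gamma_0>0$.
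\FOR{$t=0,1,2,\dots$}
\STATE 1. Set $\gamma=\br^T\s/\br^T\br$ for the newest stored pair, or $\gamma=\gamma_0$ if there is none.
\STATE 2. Obtain $\bH_t$ from $\gamma\I$ by applying $\Phi_{\s,\br}$ for each stored pair, oldest first.
\STATE 3. Draw a fresh minibatch $\bT_t$ and set $\bs_{t+1}=\bs_t-\eta_t\bH_t\,\g^s(\bs_t,\bT_t)$.
\STATE 4. Set $\s=\bs_{t+1}-\bs_t$ and $\br=\g^s(\bs_{t+1},\bT_t)-\g^s(\bs_t,\bT_t)$.
\STATE 5. If $\s\ne0$, store $(\s,\br)$. Keep only the $\tau$ newest pairs.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent{\bf Convergence Analysis.} We keep two of the three assumptions of~\cite{bear}.
\begin{itemize}
\item[(A)] Each $f(\cdot,\bT)$ is twice differentiable, and $M_1\I\preceq\nabla^2 f(\bb,\bT)\preceq M_2\I$ for all $\bb$, where $0<M_1\le M_2$.
\item[(B)] The step sizes $\eta_t\ge0$ satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\end{itemize}
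Fix $p,m,d$, and let $\mathcal S$ be any nonempty set of sketch matrices with these parameters, for instance all of them. Since $\mathcal S$ is finite, we can choose $0<\mu\le L$ such that
\begin{equation}\label{eq:muL}
1/\gamma_0,\ M_1\lambda,\ M_2\lambda\ \in\ [\mu,L]
\end{equation}
for every nonzero eigenvalue $\lambda$ of $\bS^T\bS$ and every $\bS\in\mathcal S$. Put $\kappa=L/\mu$.

\begin{theorem}\label{thm:main}
Assume {\rm (A)} and {\rm (B)}. For every $\bS\in\mathcal S$, Alg.~\ref{alg:bear} is well defined and
\begin{equation}\label{eq:as}
\mathbb P\Big(\lim_{t\to\infty}\|\bs_t-\bopt\|^2=0\Big)=1 .
\end{equation}
If $\eta_t=\eta_0/(t+T_0)$ with constants $\eta_0>\kappa^{\tau+1}/2$ and $T_0>0$, then
\begin{equation}\label{eq:rate}
\E\,F(\bs_t)-F(\bopt)\le\frac{C_0}{T_0+t}\qquad\text{for all }t\ge0,
\end{equation}
where $C_0$, given in~\eqref{eq:C0}, is the same for all $\bS\in\mathcal S$. Probability and expectation are over the minibatches.
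\end{theorem}

Taking $\mathcal S$ to be the set of all sketch matrices gives both conclusions of~\cite[Theorem 2]{bear} for every $\varepsilon$ and $\delta$, with constants that do not depend on the hash functions drawn. (As usual, ``probability $1-\delta$'' means at least $1-\delta$.)

The original proof also records values of $\mu$ and $L$ for a typical sketch when $m=\mathcal O(\sqrt p)$. The theorem does not need them, but Markov's inequality recovers them.

\begin{corollary}\label{cor:typical}
Let $0<\varepsilon,\delta<1$ and $m\le\varepsilon\sqrt{\delta p}$. Suppose that the tuples $(h_j(i),\xi_j(i))_{j\le d}$ are uniformly distributed and pairwise independent over $i$. Put
\[
\mu=\frac pm(1-\varepsilon)M_1,\qquad L=\frac pm(1+\varepsilon)M_2,
\]
and let $1/\gamma_0\in[\mu,L]$. Then Theorem~\ref{thm:main} holds with these $\mu$ and $L$ on a set $\mathcal S$ of probability at least $1-\delta$. In particular, $\kappa$ does not depend on $p$ or $m$.
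\end{corollary}

\section{Discussion and Conclusion}

Convergence in the sketched domain requires no embedding property of Count Sketch. The quality of the hash functions affects the constants and the location of the limit, but not whether the iterates converge.

Two differences between the wording of~\cite{bear} and its proof bear on the scope of the theorem. Its statement describes $\bopt$ as the sketch of the unsketched minimizer $\bb^\ast$, while its proof defines $\bopt$ as we do. These vectors differ in general. For $f=\frac12\|\bb-\bb^\ast\|^2$ and $d=1$, one obtains $\bopt$ from $\bS^T\bb^\ast$ by dividing each occupied cell by the number of features in it. Also, the implementation in~\cite[Algorithm 2]{bear} uses median queries and a top-$k$ heap, which appear neither in the original proof nor in ours. We make no claim about the features that this implementation selects.

Under the hypotheses as printed, every one of these readings holds vacuously. Indeed, (A) forces $\E\|\nabla f(\bb,\bT)\|^2\to\infty$ as $\|\bb\|\to\infty$, while~\cite{bear} assumes that this quantity is bounded. Once that assumption is dropped, the theorem cannot be extended to the heap, which makes every queried model $k$-sparse.

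\begin{proposition}\label{prop:heap}
Let $k<p$, and consider a method that sees the loss only through its gradients at $k$-sparse vectors. For either target, $\bS^T\bb^\ast$ or $\bopt$, there is a loss satisfying {\rm (A)} on which the iterates converge to that target with probability at most $1/2$.
\end{proposition}

\section*{Proofs}

{\bf Theorem~\ref{thm:main}.} Fix $\bS\in\mathcal S$, and let $W\subseteq\R^m$ be the range of $\bS^T$. This space is spanned by the eigenvectors of $\bS^T\bS$ with nonzero eigenvalues. By (A) and~\eqref{eq:muL}, the sketched Hessian, as an operator on $W$, satisfies
\begin{equation}\label{eq:hess}
\mu\I\preceq\bS^T\nabla^2f(\bS\w,\bT)\,\bS\preceq L\I .
\end{equation}
Since $F(\w)$ depends only on the orthogonal projection of $\w$ onto $W$, the point $\bopt$ is the unique minimizer of $F$ on $W$.

The starting point and all gradients $\g^s$ lie in $W$. If the stored pairs lie in $W$, then $\bH_t$ maps $W$ into itself by~\eqref{eq:bfgs}. By induction the whole run stays in $W$, and from now on all vectors and operators are taken in $W$. Averaging~\eqref{eq:hess} along the segment from $\bs_t$ to $\bs_{t+1}$ shows that each stored pair satisfies
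\begin{equation}\label{eq:pair}
\br=\A\s\quad\text{for some symmetric $\A$ with}\quad L^{-1}\I\preceq\A^{-1}\preceq\mu^{-1}\I .
\end{equation}
In particular $\br^T\s>0$, so every step is well defined.

\begin{lemma}\label{lem:bfgs}
For all $t$ we have $c\I\preceq\bH_t\preceq C\I$, where $c=\kappa^{-\tau}/L$ and $C=\kappa^{\tau}/\mu$.
\end{lemma}

\begin{proof}
For a pair as in~\eqref{eq:pair}, expanding the product and using $\A^{-1}\br=\s$ gives $\V^T\A^{-1}\V=\A^{-1}-\rho\,\s\s^T$. Hence, for every real $\alpha$,
\begin{equation}\label{eq:key}
\Phi_{\s,\br}(\bH)-\alpha\A^{-1}=\V^T(\bH-\alpha\A^{-1})\V+(1-\alpha)\rho\,\s\s^T .
\end{equation}
We claim that after $j$ of the updates in step 2,
\[
\kappa^{-j}L^{-1}\I\preceq\bH\preceq\kappa^{j}\mu^{-1}\I .
\]
This holds for $j=0$, because $\gamma$ is either $\gamma_0$ or a Rayleigh quotient $\br^T\A^{-1}\br/\br^T\br$. Suppose it holds for $j$, and let $\A$ belong to the next pair. Then~\eqref{eq:pair} gives
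\[
\kappa^{-(j+1)}\A^{-1}\preceq\bH\preceq\kappa^{j+1}\A^{-1}.
\]
By~\eqref{eq:key} with $\alpha=\kappa^{-(j+1)}\le1$ and with $\alpha=\kappa^{j+1}\ge1$, both inequalities persist when $\bH$ is replaced by $\Phi_{\s,\br}(\bH)$. Using~\eqref{eq:pair} again proves the claim for $j+1$. There are at most $\tau$ updates.
\end{proof}

Write $\Delta_t=F(\bs_t)-F(\bopt)\ge0$, and let $\E_t$ denote expectation given $\bT_0,\dots,\bT_{t-1}$. The data set is finite, so each $\Delta_t$ takes finitely many values, and
\[
\sigma^2=\max_{\bS\in\mathcal S}\E_{\bT}\|\g^s(\bopt,\bT)\|^2<\infty .
\]

\begin{lemma}\label{lem:descent}
Let $0<a<2\mu c$ and $B=LC^2\sigma^2$. There is a deterministic $t_0$, the same for all $\bS\in\mathcal S$, such that for $t\ge t_0$ we have $a\eta_t\le1$ and
\begin{equation}\label{eq:rec}
\E_t\Delta_{t+1}\le(1-a\eta_t)\Delta_t+B\eta_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
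By~\eqref{eq:hess}, $F$ is $\mu$-strongly convex on $W$, so
\begin{equation}\label{eq:sc}
\frac\mu2\|\bs_t-\bopt\|^2\le\Delta_t\le\frac1{2\mu}\|\nabla F(\bs_t)\|^2 .
\end{equation}
Let $\g_t=\g^s(\bs_t,\bT_t)$. Each $\g^s(\cdot,\bT)$ is $L$-Lipschitz, so
\[
\E_t\|\g_t\|^2\le2\sigma^2+2L^2\|\bs_t-\bopt\|^2\le2\sigma^2+\frac{4L^2}{\mu}\Delta_t .
\]
The matrix $\bH_t$ is determined before $\bT_t$ is drawn, and $\E_t\g_t=\nabla F(\bs_t)$. Taylor's theorem, Lemma~\ref{lem:bfgs} and~\eqref{eq:sc} therefore give
\begin{align*}
\E_t\Delta_{t+1}
&\le\Delta_t-c\eta_t\|\nabla F(\bs_t)\|^2+\frac{LC^2}{2}\eta_t^2\,\E_t\|\g_t\|^2\\
&\le\Big(1-2\mu c\eta_t+\frac{2L^3C^2}{\mu}\eta_t^2\Big)\Delta_t+B\eta_t^2 .
\end{align*}
The lemma follows because $\eta_t\to0$ and $a<2\mu c$.
\end{proof}

To prove~\eqref{eq:as}, take $a=\mu c$ and put $Y_t=\Delta_t+B\sum_{j\ge t}\eta_j^2$. For $t\ge t_0$, inequality~\eqref{eq:rec} reads
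\[
\E_tY_{t+1}\le Y_t-a\eta_t\Delta_t .
\]
Thus $Y_t$ is a nonnegative supermartingale. It converges almost surely, and so does $\Delta_t$. Taking expectations and summing gives $a\,\E\sum_{t\ge t_0}\eta_t\Delta_t\le\E Y_{t_0}<\infty$. Since $\sum_t\eta_t=\infty$, the limit of $\Delta_t$ is almost surely zero. Now~\eqref{eq:sc} gives~\eqref{eq:as}.

To prove~\eqref{eq:rate}, note that the hypothesis on $\eta_0$ says $2\mu c\eta_0>1$. Choose $a<2\mu c$ with $a\eta_0>1$, take $t_0$ from Lemma~\ref{lem:descent}, and set
\begin{equation}\label{eq:C0}
C_0=\max\Big\{\frac{B\eta_0^2}{a\eta_0-1},\ \max_{\bS\in\mathcal S,\ t\le t_0}(T_0+t)\,\E\Delta_t\Big\}.
\end{equation}
Then~\eqref{eq:rate} holds for $t\le t_0$. If it holds for some $t\ge t_0$, then~\eqref{eq:rec} gives, with $u=T_0+t$,
\[
\E\Delta_{t+1}\le\Big(1-\frac{a\eta_0}{u}\Big)\frac{C_0}{u}+\frac{B\eta_0^2}{u^2}
\le\frac{C_0}{u}-\frac{C_0}{u^2}\le\frac{C_0}{u+1}.
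\]
This proves Theorem~\ref{thm:main}. \qed

\bigskip
\noindent Nothing below is used in the proof of the theorem.

\medskip
\noindent{\bf Remark on the constants.} For large $T_0$ we can take $t_0=0$, and the second term in~\eqref{eq:C0} becomes $T_0\max_{\bS}\Delta_0$. The range of $\eta_0$ can also be widened. If $\bH\succeq h\I$ with $h>0$, then Cauchy--Schwarz applied to $\w=\V\w+\rho(\s^T\w)\br$ gives
\[
\|\w\|^2\le\big(h^{-1}+\rho\|\br\|^2\big)\big(h\|\V\w\|^2+\rho(\s^T\w)^2\big)\le(h^{-1}+L)\,\w^T\Phi_{\s,\br}(\bH)\w .
\]
So we may take $c=1/((\tau+1)L)$. This is the value in~\cite{zhao}, and it is at least the value $1/((m+\tau)L)$ used in~\cite{mokhtari}. The same proof then gives~\eqref{eq:rate} for all $\eta_0>(\tau+1)\kappa/2$.

\medskip
\noindent{\bf Corollary~\ref{cor:typical}.} We use a second-moment bound of the kind familiar from subspace embeddings~\cite{nelson}. The rows $\bu_i^T$ of $\bS$ are pairwise independent unit vectors with $\E\,\bu_i\bu_i^T=\I/m$. Hence
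\[
\E\Big\|\bS^T\bS-\frac pm\I\Big\|_F^2=\sum_{i=1}^p\E\Big\|\bu_i\bu_i^T-\frac1m\I\Big\|_F^2=p\Big(1-\frac1m\Big).
\]
By Markov's inequality, all eigenvalues of $\bS^T\bS$ lie within $\varepsilon p/m$ of $p/m$, except with probability at most $m^2/(\varepsilon^2p)\le\delta$. The set $\mathcal S$ of matrices with this property satisfies~\eqref{eq:muL}. \qed

\medskip
\noindent{\bf Proposition~\ref{prop:heap}.} Let $\bP_{\bS}$ be the orthogonal projection onto the range of $\bS$. No row of $\bS$ vanishes, so $\bS^T\e_i\ne0$ and $\bP_{\bS}\e_i\ne0$ for each coordinate vector $\e_i$. Let $U\subset\R^p$ be the open set of vectors with no zero coordinate. By avoiding finitely many hyperplanes, choose $\bv$ so that $\bv$ and all the points $\bP_{\bS}\bv$ lie in $U$. Let $\varphi$ be smooth with compact support in $U$, and equal to $\e_1^T\bb$ near each of these finitely many points. With $n=b=1$, consider
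\[
f_\omega(\bb)=\tfrac12\|\bb-\bv\|^2-\omega\varphi(\bb).
\]
For small $\omega\ge0$ this loss satisfies (A) with $M_1=1/2$ and $M_2=2$. The first-order conditions give $\bb^\ast=\bv+\omega\e_1$ and $\bS\bopt=\bP_{\bS}(\bv+\omega\e_1)$. So for a small $\omega>0$ and every $\bS$, each target for $f_\omega$ differs from the corresponding target for $f_0$. No $k$-sparse vector lies in $U$, so the method produces the same iterates on both losses. The two convergence events are therefore disjoint, and one of them has probability at most $1/2$. \qed

\begin{thebibliography}{99}

\bibitem{charikar} M.~Charikar, K.~Chen, and M.~Farach-Colton, ``Finding frequent items in data streams,'' in \emph{ICALP}, 2002.

\bibitem{mission} A.~Aghazadeh, R.~Spring, D.~LeJeune, G.~Dasarathy, A.~Shrivastava, and R.~G. Baraniuk, ``MISSION: Ultra large-scale feature selection using Count-Sketches,'' in \emph{ICML}, 2018.

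\bibitem{tai} K.~S. Tai, V.~Sharan, P.~Bailis, and G.~Valiant, ``Sketching linear classifiers over data streams,'' in \emph{SIGMOD}, 2018.

\bibitem{bear} A.~Aghazadeh, V.~Gupta, A.~DeWeese, O.~O. Koyluoglu, and K.~Ramchandran, ``BEAR: Sketching BFGS algorithm for ultra-high dimensional feature selection in sublinear memory,'' in \emph{Mathematical and Scientific Machine Learning}, PMLR 145, pp.~75--92, 2022. arXiv:2010.13829.

\bibitem{schraudolph} N.~N. Schraudolph, J.~Yu, and S.~G\"unter, ``A stochastic quasi-Newton method for online convex optimization,'' in \emph{AISTATS}, 2007.

\bibitem{mokhtari} A.~Mokhtari and A.~Ribeiro, ``Global convergence of online limited memory BFGS,'' \emph{Journal of Machine Learning Research}, vol.~16, 2015. arXiv:1409.2045.

\bibitem{nguyen} L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg, and M.~Tak\'a\v{c}, ``SGD and Hogwild! convergence without the bounded gradients assumption,'' in \emph{ICML}, 2018. arXiv:1802.03801.

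\bibitem{gower} R.~M. Gower, D.~Goldfarb, and P.~Richt\'arik, ``Stochastic block BFGS: Squeezing more curvature out of data,'' in \emph{ICML}, 2016. arXiv:1603.09649.

\bibitem{zhao} R.~Zhao, W.~B. Haskell, and V.~Y.~F. Tan, ``Stochastic L-BFGS: Improved convergence rates and practical acceleration strategies,'' \emph{IEEE Transactions on Signal Processing}, vol.~66, 2018. arXiv:1704.00116.

\bibitem{fletcher} R.~Fletcher, ``A new approach to variable metric algorithms,'' \emph{The Computer Journal}, vol.~13, no.~3, pp.~317--322, 1970.

\bibitem{rodomanov} A.~Rodomanov and Y.~Nesterov, ``Rates of superlinear convergence for classical quasi-Newton methods,'' \emph{Mathematical Programming}, vol.~194, 2022. arXiv:2003.09174.

\bibitem{robbins} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, pp.~233--257, Academic Press, 1971.

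\bibitem{sunehag} P.~Sunehag, J.~Trumpf, S.~V.~N. Vishwanathan, and N.~N. Schraudolph, ``Variable metric stochastic approximation theory,'' in \emph{AISTATS}, 2009. Corrected version: arXiv:0908.3529.

\bibitem{nocedal} J.~Nocedal, ``Updating quasi-Newton matrices with limited storage,'' \emph{Mathematics of Computation}, vol.~35, pp.~773--782, 1980.

\bibitem{nelson} J.~Nelson and H.~L. Nguyen, ``OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings,'' in \emph{FOCS}, 2013.

\end{thebibliography}

\end{document}
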